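\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\title{A Sharp Rate Threshold for Many Unicast Sessions in Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a directed acyclic network with unit-capacity edges and many
source-terminal pairs. We show that for every $m$ and every $\epsilon>0$
there is a number $K$, independent of the network, with the following
property. If $K$ sessions can be supported simultaneously at rate
$\epsilon$ by an arbitrary network code, then some $m$ of them can be
supported simultaneously at rate $2/3$ by XOR coding over three uses of
the network. The constant is best possible: there are networks that
support arbitrarily many sessions at rate $2/3$ and no three at a higher
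rate. We also show that either some $m$ sessions can be supported at rate
$1$ by scalar XOR coding, or deleting polynomially many (in $m$) edges and
sessions leaves no session connected.
\end{abstract}

\section{Introduction}\label{sec:intro}
Ahlswede et al.~\cite{acly} showed that coding inside a network lets a
source multicast at the min-cut rate, and Li et al.~\cite{lyc} showed that
linear codes suffice for this. No comparable theory exists for several
independent sessions. Linear codes can be suboptimal~\cite{dfz}, and two
unicast sessions at arbitrary rates are already as hard as the general
multiple unicast problem~\cite{katw}.

Two sessions at unit rate are fully understood~\cite{ws,sd,clff}. Shenvi
and Dey~\cite{sd} proved that they can be served by XOR coding unless a
single edge obstructs them, and deduced that the symmetric capacity of a
double-unicast network is $0$, $1/2$, or at least $1$. Thus a positive
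rate, however small and however obtained, implies a substantial rate. For
more sessions there are outer bounds, such as the generalized network
sharing bound~\cite{kta}, and there are achievability results under
assumptions on connectivity~\cite{hr} or on transfer functions~\cite{dvjm}.

With $k$ sessions sharing one edge the symmetric capacity can be $1/k$, so
the gap above zero closes as $k$ grows. We ask whether it returns when we
may choose which sessions to admit. Suppose that a very large number of
sessions can each be given rate $\epsilon$, perhaps by a long nonlinear
code. What rate can then be given to many of them?

One special case is easy. In index coding there is one bottleneck edge,
and all side information travels on private edges. There the acyclic
subgraph bound of~\cite{bbjk} and Ramsey's theorem give many terminals that
know one another's messages, and a single XOR serves them at rate $1$. In
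a general network the side information has to be carried too, and it
competes for edges with itself and with the XOR.

In this paper we show that the answer for directed acyclic networks is
exactly $2/3$. The result has three features: (i) it assumes nothing else
about the topology, and nothing about the given code, (ii) the rate $2/3$
does not depend on $\epsilon$, and (iii) XOR coding of block length three
attains it. The number of sessions we must start with comes from Ramsey's
theorem and is very large, and the admitted sessions cannot be prescribed.

The proof uses a second result, of Erd\H{o}s--P\'osa type: if there is no
small multicut, then many sessions can be served at rate $1$ by scalar XOR
coding. Cheriyan et al.~\cite{ckr} proved that the absence of a small
multicut forces a large fractional flow. It does not force even two
edge-disjoint session paths, as the grid example of~\cite{gvy} shows. In
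routing this obstacle is usually avoided by overloading edges, as
in~\cite{cl} for undirected graphs. We show that in acyclic networks
coding avoids it with no overload.

Section~\ref{sec:notation} fixes the model and recalls three known facts.
Section~\ref{sec:results} states the results, Sections~\ref{sec:proof1}
and~\ref{sec:proof2} prove them, and Section~\ref{sec:conclusion}
concludes.

\section{Notations and Terminology}\label{sec:notation}
A network is a finite directed acyclic graph with a list of
source-terminal pairs, called sessions. The messages are independent, and
each edge carries one symbol per use without error. A set of sessions is
{\it supported at rate $r$} if, for some alphabet and some $n$, a possibly
nonlinear code using each edge $n$ times delivers at least $rn$ symbols in
each of these sessions. The other sources are silent.

We attach a new edge $s_i$ in front of the $i$th source and a new edge
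$t_i$ behind the $i$th terminal. This has no effect on rates up to $1$,
and deleting $s_i$ amounts to dropping session $i$. All other edges are
called {\it inner}.

A path is a sequence of edges, and two paths {\it meet} if they share an
edge. We write $e\to e'$, and say that $e$ {\it reaches} $e'$, if some
path starts with $e$ and ends with $e'$. This includes $e=e'$. We fix a
total order $\prec$ on the edges that increases along paths, with the
$s_i$ first and the $t_i$ last. A {\it session path} is an $(s_i,t_i)$
path for some $i$. A {\it multicut} is a set of edges that meets every
session path. It may contain edges $s_i$ and $t_i$.

In an {\it XOR code}, the edge $s_i$ carries a message bit $x_i$, and
every other edge carries the sum modulo $2$ of some of the bits entering
its tail. An XOR code {\it of length $n$} is defined in the same way, with
up to $n$ bits on each edge.

\begin{fact}[Network sharing bound~\cite{kta}]\label{fact:gns}
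Suppose that after deleting an edge set $Z$ there is no $(s_i,t_j)$ path
with $1\le j\le i\le q$. If sessions $1,\dots,q$ are supported at rate
$r$, then $qr\le|Z|$.
\end{fact}

Indeed, the symbols on $Z$ determine the first message, then the second,
and so on.

\begin{fact}[Reversal, see~\cite{riis}]\label{fact:rev}
If an XOR code serves a set of sessions, then an XOR code serves them in
the reversed network, with sources and terminals exchanged.
\end{fact}

Indeed, keeping the same local coefficients transposes the transfer
matrix.

\begin{fact}[\cite{ckr}]\label{fact:ckr}
If the maximum total fractional flow along session paths in a directed
unit-capacity network is $F$, then there is a multicut of size $O(F^3)$.
The implied constant is absolute.
\end{fact}

\section{Main Results}\label{sec:results}
All networks below are directed and acyclic, with unit-capacity edges.

\begin{theorem}\label{thm:main}
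For every integer $m\ge2$ and every $\epsilon>0$ there is a $K$ such that,
if a network supports $K$ sessions at rate $\epsilon$, then it supports
some $m$ of them at rate $2/3$ by an XOR code of length $3$. Furthermore,
for every $K$ there is a network with $K$ sessions that supports all of
them at rate $2/3$ and no three of them at a higher rate.
\end{theorem}

Define the {\it many-session capacity} of a family of networks as the
supremum of the rates $r>0$ such that, for every $m$, some member of the
family supports $m$ sessions at rate $r$. It is $0$ if there is no such
$r$. Theorem~\ref{thm:main} immediately gives the following.

\begin{corollary}
The many-session capacity of a family of networks is either $0$ or at
least $2/3$. The value $2/3$ occurs.
\end{corollary}

The loss from $1$ to $2/3$ can arise only when there is a small multicut.

\begin{theorem}\label{thm:ep}
There is a polynomial $f$ such that, for every $m\ge2$, every network
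supports some $m$ sessions at rate $1$ by an XOR code or has a multicut of
at most $f(m)$ edges.
\end{theorem}

Our proof gives $f(m)=O(m^{657})$. We have not tried to reduce the
exponent.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}
We use Theorem~\ref{thm:ep}, which is proved independently in
Section~\ref{sec:proof2}.

\subsection{Proof of optimality}
Take a path of $4K-1$ edges, and name its odd-numbered edges
$e_1,\dots,e_K,g_1,\dots,g_K$ in order. Add the following edges:
\begin{itemize}
\item from $head(s_i)$ to $tail(e_i)$, for each $i$;
\item from $head(g_i)$ to $tail(t_i)$, for each $i$;
\item $c_i$ from $head(e_i)$ to $tail(g_{i+1})$, for each $i<K$;
\item from $head(s_i)$ to $tail(t_j)$, for all $i>j$.
\end{itemize}
Put $X_i=x_1+\dots+x_i$ and $X_0=0$. Terminal $j$ receives
$x_{j+1},\dots,x_K$ directly, so it only needs $X_K+X_{j-1}$.

There are two ways to deliver this bit. In the first, $e_i$ carries $X_i$
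and $x_i$, the edge $c_i$ carries $x_i$, and $g_j$ carries $X_K+X_{j-1}$.
In the second, $e_i$ and $c_i$ carry $X_i$, and $g_j$ carries $X_K$ and
$X_{j-1}$. Only the $e_i$ carry two bits in the first scheme, and only the
$g_j$ do so in the second. Running both delivers two bits per session with
at most three bits per edge.

Now take three sessions $a<i<b$, and delete $e_i$ and $g_i$. Among their
three sources, none reaches $t_b$, only $s_b$ reaches $t_i$, and only
$s_b$ and $s_i$ reach $t_a$. Fact~\ref{fact:gns}, applied in the order
$b,i,a$, gives $3r\le2$.

\subsection{Proof of achievability}
The main step is to show that side information can be delivered together
with one extra broadcast bit.

\begin{claim}\label{claim:side}
For every $m$ there is a $K_0(m)$ with the following property. Suppose
that an acyclic network has source edges $s_0,s_1,\dots,s_k$ and terminal
edges $t_1,\dots,t_k$, where $k\ge K_0(m)$, and that $s_i\to t_j$ if and
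only if $i\ne j$. Then there are an $m$-element set
$I\subseteq\{1,\dots,k\}$ and an XOR code in which each $t_j$, $j\in I$,
carries
\[
x_0+\sum_{i\in I\setminus\{j\}}x_i .
\]
\end{claim}

We prove the claim in the next subsection. To deduce the theorem, keep
only the $K$ given sessions and consider two cases.

{\bf Case I:} {\it There is no multicut of at most $f(m)$ edges.}

Theorem~\ref{thm:ep} serves $m$ sessions at rate $1$, which is more than
we need.

{\bf Case II:} {\it There is a multicut $\{z_1,\dots,z_q\}$ with
$q\le f(m)$.}

Every session is connected, since its rate is positive. For each session
take the least $p$ such that deleting $z_1,\dots,z_p$ disconnects it. At
least $K/f(m)$ sessions have the same $p$. Keep these, delete
$z_1,\dots,z_{p-1}$, and put $z=z_p$. Now $s_i\to z\to t_i$, and every
session path contains $z$.

Colour each pair $i<j$ according to which of $(s_i,t_j)$ and $(s_j,t_i)$
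remain connected when $z$ is deleted as well. For every colour except
``both'', a monochromatic set satisfies the hypothesis of
Fact~\ref{fact:gns} with $Z=\{z_1,\dots,z_p\}$, in increasing or in
decreasing order. Such a set has at most $f(m)/\epsilon$ elements. So if
$K$ is large, Ramsey's theorem gives $K_0(K_0(m))$ sessions among which
$s_i$ reaches $t_j$ without $z$ exactly when $i\ne j$.

Detach $z$ from its tail and apply Claim~\ref{claim:side} with $s_0=z$,
obtaining a set $I$ of $K_0(m)$ sessions. Reattach $z$, and choose a tree
of paths leading from the $s_i$, $i\in I$, to $z$. Using a second bit on
the edges of this tree that precede $z$, make $z$ carry
$x_0=\sum_{i\in I}x_i$. Then each $t_j$, $j\in I$, carries $x_j$. This
code puts at most two bits on each edge $e\prec z$, and at most one on
every other edge.

Apply the same construction to the sessions of $I$ in the reversed
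network, and reverse the result by Fact~\ref{fact:rev}. Here an edge with
two bits is regarded as two parallel edges. We get a code for $m$ sessions
of $I$ that puts at most two bits on each edge $e\succ z$, and at most one
on every other edge.

Set all other messages to zero and run both codes. Each of the $m$
sessions receives two bits, and no edge carries more than three.

\subsection{Proof of Claim~\ref{claim:side}}
Suppose that the claim fails for some $m$, and take a sequence of
counterexamples with $k\to\infty$. The numbers $1,\dots,k$ are called
{\it indices}; $0$ is not an index. To {\it refine} is to pass to a
subsequence and to subsets of the indices whose sizes still tend to
infinity. We will construct the code after finitely many refinements.
Throughout, deriving $s_i\to t_i$ is a contradiction.

{\it Buses.}
A path is an {\it up-bus} for a set of indices if, for all $i<j$ in the
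set, it has an edge $e$ with $s_i\to e\to t_j$. A {\it down-bus} is
defined in the same way with $i>j$. We say that {\it long} buses of some
kind exist if, after a refinement, every network has one for its whole
index set. If they do not exist, then they do not exist after a
refinement either.

If long buses starting with $s_0$ exist, refine and choose one. By
reversing the order of the indices if necessary, make it an up-bus. Next,
in each direction that has no bus yet, refine and choose a bus if long
ones exist. Call the up-bus $U$ and the down-bus $U'$. Either may be
absent.

Let $a_i$ be the first edge of $U$ reached by $s_i$, and let $b_j$ be the
last edge of $U$ that reaches $t_j$. Then $b_i\prec a_i\preceq b_j$ for
$i<j$, whenever these edges are defined. After discarding every other
index,
\begin{equation}\label{eq:order}
b_i\prec a_i\prec b_j\qquad(i<j).
\end{equation}
The same holds for $U'$ with the order of the indices reversed.

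Suppose that there are no long buses starting with $s_0$. Then we may
assume that $s_0$ does not reach $b_j$ for the middle index $j$. Otherwise
a path from $s_0$ to $b_j$, continued along $U$, would be such a bus for
the upper half of the indices. In this situation we keep only the lower
half, and then do the corresponding thing for $U'$.

In all cases, now set aside the smallest and largest indices, and call
them $-$ and $+$. Shorten $U$ so that it ends with $b_+$. Let it start
with $a_-$, unless it was chosen to start with $s_0$. Shorten $U'$ at both
ends in the same way. We then have the following properties.
\begin{itemize}
\item Every edge of $U$ reaches $t_+$, and every edge of $U$ from $a_-$
onwards is reached by $s_-$.
\item Every edge of $U'$ reaches $t_-$ and is reached by $s_+$.
\item Either $U$ starts with $s_0$, or $s_0$ reaches neither bus and no
long buses start with $s_0$.
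\end{itemize}

{\it Routes.}
Give the edges distinct powers of $2$ as lengths. Shortest paths are then
unique, so the common edges of two shortest paths form one segment or the
empty set. The {\it routes} are the following shortest paths:
\begin{itemize}
\item {\it in-feeders} from $s_i$ to $a_i$ and {\it out-feeders} from
$b_j$ to $t_j$, if $U$ is present, and likewise for $U'$;
\item {\it direct routes} $P(i,j)$ from $s_i$ to $t_j$, for $i<j$ if $U$
is absent, and for $i>j$ if $U'$ is absent;
\item {\it broadcast routes} from $s_0$ to $t_j$, unless $U$ starts with
$s_0$.
\end{itemize}
A route has a source index, a terminal index, or both. Two routes are
{\it related} if they start with the same source edge or end with the same
terminal edge. Unrelated routes that meet have no index in common, since a
common index $i$ would give $s_i\to t_i$.

By Ramsey's theorem we can refine so that whether two routes meet depends
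only on their kinds and on the relative order of their indices. We call
this property {\it homogeneity}.

\begin{claim}\label{claim:direct}
A direct route meets no unrelated route.
\end{claim}
\begin{IEEEproof}
By symmetry, suppose that $P(i,j)$ with $i<j$ meets an unrelated route
$Q$. We construct long up-buses, contradicting the absence of $U$.

Suppose first that no index of $Q$ lies between $i$ and $j$. By
homogeneity we may put the indices of $Q$ at the ends of the index set.
Then $Q$ meets $P(i,j)$ for all remaining $i<j$, so $Q$ is an up-bus.

Suppose next that the source index of $Q$ lies between $i$ and $j$. After
a refinement, there is for each $c$ a path $Q_c$ that starts with $s_c$
and meets $P(i,j)$ whenever $i<c<j$. To obtain it, give $Q$ the source
index $c$. Put its other index, if there is one, at an end of the index
set or next to $c$, as the relative order requires. Then keep every third
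interior index.

If only the terminal index of $Q$ lies between $i$ and $j$, we similarly
obtain paths $Q_c$ ending with $t_c$. Reversing all edges and the order of
the indices preserves up-buses and turns this situation into the previous
one. So we assume that $Q_c$ starts with $s_c$.

Let $y(i,j,c)$ be a common edge of $P(i,j)$ and $Q_c$. Refine so that the
order of two such edges depends only on the relative order of their
indices. There are three possibilities.

(i) {\it $y(i,j,c)\preceq y(i',j',c)$ whenever $i'<i<c<j'<j$.}
Let $i',i$ be the first two indices and $j$ the last. For $i<c<j'<j$,
following $Q_c$ and then $P(i',j')$ gives $s_c\to y(i,j,c)\to t_{j'}$. So
$P(i,j)$ is an up-bus.

(ii) {\it $y(i,j,c')\preceq y(i,j,c)$ whenever $i<c<c'<j$.}
Let $i,c$ be the first two indices. For $c<c'<j$, following $Q_{c'}$ and
then $P(i,j)$ gives $s_{c'}\to y(i,j,c)\to t_j$. So $Q_c$ is an up-bus.

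(iii) {\it Both inequalities are reversed.}
Number the indices consecutively. For every $r$,
\begin{align*}
y(r,r+3,r+1)&\to y(r,r+3,r+2)\\
&\to y(r+1,r+4,r+2).
\end{align*}
So one path meets all the routes $P(r,r+3)$ in increasing order of $r$. It
is an up-bus for the multiples of $3$.
\end{IEEEproof}

\begin{claim}\label{claim:rest}
(i) The buses are disjoint. A route meets a bus only if it is a feeder of
that bus, and then only in its prescribed end edge.

(ii) If two unrelated routes meet, then they are in-feeders of different
buses or out-feeders of different buses.
\end{claim}
\begin{IEEEproof}
We argue for $U$. The arguments for $U'$ are symmetric.

(i) The edges of $U$ reach $t_+$, while $U'$ and its out-feeders are
reached by $s_+$, so these do not meet $U$. An in-feeder of $U'$ starting
with $s_i$ could meet $U$ only at or after $a_i$. The common edge would be
reached by $s_-$ and would reach $t_-$. A direct route $P(i,j)$ with $i>j$
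could meet $U$ only at or after $a_i$ and at or before $b_j$, which
contradicts~\eqref{eq:order}. Broadcast routes are present only if $s_0$
does not reach $U$. The statement about the feeders of $U$ follows from
the definitions of $a_i$ and $b_j$.

(ii) By Claim~\ref{claim:direct} we may ignore direct routes. Let $A_i$
and $O_j$ be the in-feeders and out-feeders of $U$. For $i<j$, a common
edge of $A_i$ and $A_j$ gives $s_j\to a_i\to t_j$. A common edge of $O_i$
and $O_j$ gives $s_i\to b_j\to t_i$. A common edge of $A_i$ and an
out-feeder of $U'$ gives $s_+\to t_+$.

Suppose that $A_i$ meets $O_j$. If $i<j$, there is a directed cycle
through $a_i$ and $b_j$. So $i>j$, and by homogeneity there is a common
edge $y_{ij}$ for all $i>j$. Take three indices and call them $1<2<3$. On
$O_1$ we have $y_{21}\prec y_{31}$, since otherwise
$s_3\to y_{31}\to y_{21}\to a_2\to t_3$. On $A_3$, the order
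$y_{31}\preceq y_{32}$ gives
\[
s_2\to y_{21}\to y_{31}\to y_{32}\to t_2,
\]
and the opposite order gives
\[
s_1\to b_2\to y_{32}\to y_{31}\to t_1 .
\]
Both are impossible.

A broadcast route cannot meet $A_i$, as $s_0$ would then reach $U$. If it
meets an unrelated $O_j$, then by homogeneity one broadcast route, whose
index is first or last, meets $O_j$ for every other $j$. The common edge
is reached by every $s_i$ with $i<j$, and it reaches $t_j$. This gives
long up-buses starting with $s_0$, a contradiction.
\end{IEEEproof}

{\it The code.}
Number the indices consecutively from $1$, and let $I=\{3,6,\dots,3m\}$.
Call a route {\it active} if its indices lie in $I$.

A bus begins with the bit $x_0$ if it starts with $s_0$, and with $0$
otherwise. It adds $x_i$ where the active in-feeder of index $i$ arrives.
The {\it message} of an active route is the bit on its first edge. This is
$x_i$, or $x_0$, or, for an out-feeder, a partial sum on a bus.
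By~\eqref{eq:order}, the messages of the active routes ending with $t_j$
add up to $x_0+\sum_{i\in I\setminus\{j\}}x_i$. It remains to deliver the
messages.

Suppose first that unrelated routes never meet. The active routes through
an edge $e$ off the buses are then pairwise related, so they all have the
same start or all have the same end. Choose one of them, $P$. Let $e$
carry the sum of the messages of the active routes through $e$ that end
where $P$ ends. In either case this sum does not depend on $P$. Routes
with the same end stay together once they meet. Hence, unless $e$ is a
source edge, its bit is the sum of the bits on its distinct predecessors
along those routes. This is the required XOR code.

Otherwise, let $A_i$ and $B_j$ be the feeders of $U$ and $U'$ of a type,
in or out, for which unrelated ones meet. The $A_i$ are pairwise disjoint,
and so are the $B_j$. Write $X(i,j)$ for the segment $A_i\cap B_j$.

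For in-feeders, $A_i$ reaches all $t_l$ with $l>i$, and $B_j$ reaches all
$t_l$ with $l<j$. For out-feeders, $A_i$ is reached by all $s_l$ with
$l<i$, and $B_j$ is reached by all $s_l$ with $l>j$. Since no $s_l$
reaches $t_l$, we obtain the following.
\begin{itemize}
\item $X(i,j)$ can be nonempty only for $j\le i$ in the first case, and
only for $j\ge i$ in the second. By homogeneity it is nonempty throughout
this range.
\item $A_i$ meets the $B_j$ in decreasing order of $j$, and $B_j$ meets
the $A_i$ in increasing order of $i$.
\end{itemize}
So these feeders form a triangular grid. By Claim~\ref{claim:rest}, the
only other routes that can touch it are broadcast routes, and these join
an out-feeder only after all its crossings with unrelated feeders.

For distinct $i,j\in I$, pretend that $A_i$ and $B_j$ have separate copies
of $X(i,j)$, and take the code constructed above. Let $\alpha$ and $\beta$
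be the bits on the two copies. We implement the crossing by a butterfly.
\begin{itemize}
\item Send $\alpha+\beta$ through $X(i,j)$ and onwards along both feeders.
\item Copy $\alpha$ from $X(i,j+1)$, send it through $X(i+1,j+1)$, and add
it to $B_j$ at $X(i+1,j)$.
\item Copy $\beta$ from $X(i-1,j)$, send it through $X(i-1,j-1)$, and add
it to $A_i$ at $X(i,j-1)$.
\end{itemize}
After this, $A_i$ again carries $\alpha$ and $B_j$ again carries $\beta$.
The two side paths run along inactive feeders. Different butterflies are
disjoint, because the indices of $I$ are three apart and in-feeders do not
meet out-feeders. So the required code exists, contrary to our choice of
networks. This proves Claim~\ref{claim:side}.

\section{Proof of Theorem~\ref{thm:ep}}\label{sec:proof2}
Put $L=32m^6$. Suppose that the inner edges are divided into $L$
consecutive intervals of $\prec$, called {\it blocks}, and that $W$ is a
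session path with an edge in every block. A session path is {\it weaving}
if it shares an edge with $W$ in every block. In particular, $W$ is
weaving. We say that $W$ and the blocks form a {\it braid} if no set of at
most $2m$ edges meets all weaving paths.

We show that a network with no small multicut has $m$ disjoint session
paths or a braid, and that a braid yields a code.

\subsection{Finding a braid}
Put
\begin{gather*}
M=(2m+1)L,\quad N=4M+3,\quad D=8Nm^6,\\
S=8ND^2+1,\quad F=4mM^2NS^4D^5=O(m^{219}).
\end{gather*}
By Fact~\ref{fact:ckr}, either there is a multicut of size $O(F^3)$ or
there is a rational flow of value at least $F$. In the second case,
clearing denominators gives a list of $n$ session paths, with repetitions,
such that each edge lies on at most $n/F$ members. We may assume that
$d=n/D$ is an integer.

If $m$ members are pairwise disjoint, they belong to distinct sessions and
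routing suffices. Assume that this is not so. For members $u,v$ that meet,
let the {\it label} $\ell(u,v)$ be their first common edge.

The Ramsey number $R(3,m)$ is at most $m^2$, so any $m^2$ members include
three that meet pairwise. Hence there are at least
$\binom n3/\binom{m^2}3\ge\delta n^3$ such triples, where $\delta=m^{-6}$.
Each can be ordered as $(w,u,v)$ with
\begin{equation}\label{eq:triangle}
\ell(w,u)\preceq\ell(u,v)\preceq\ell(v,w).
\end{equation}
Let $\Gamma_w$ be the bipartite graph on a left and a right copy of the
list, whose {\it links} are the pairs $(u,v)$ arising in this way. At
least $\delta n/2$ members $w$ are {\it rich}, meaning that $\Gamma_w$ has
at least $\delta n^2/2$ links.

We peel each rich $\Gamma_w$ in $N$ rounds, in the spirit of the height
tables used for edge-ordered graphs~\cite{milans}. In each round every
vertex selects its $d$ remaining links with the latest labels, breaking
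ties arbitrarily, or all its links if it has fewer. The selected links are
then removed. At most $2Nnd=\delta n^2/4$ links are removed in total, so
at least $\delta n/4\ge d$ left vertices retain a link. If a link survives
a round, then each of its ends selected exactly $d$ links in that round,
all with labels at least as late as its own.

Choose a rich $w$ uniformly at random, and then choose uniformly a left
vertex $u_0$ that retains a link. For $j=1,\dots,N$, choose uniformly one
of the $d$ links selected by $u_{j-1}$ in round $N-j+1$, and let $u_j$ be
its other end. This link survived the earlier rounds, so the process can
continue. We have the following property.

\smallskip
\noindent$(*)$ Conditioned on its predecessors, each of $w,u_0,\dots,u_N$
takes any given value with probability at most $D/n$.
\smallskip

Put $z_0=\ell(w,u_0)$, $z_j=\ell(u_{j-1},u_j)$ for $1\le j\le N$, and
$z_{N+1}=\ell(u_N,w)$. As $N$ is odd, $u_N$ is a right vertex. So the
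peeling and~\eqref{eq:triangle} give
$z_0\preceq z_1\preceq\dots\preceq z_{N+1}$. Each outcome therefore
defines a session path, its {\it tour}. The tour follows $w$ up to $z_0$,
each $u_j$ from $z_j$ to $z_{j+1}$, and $w$ again from $z_{N+1}$.

Let $\eta=1/(8ND^2)$. An edge is the label of at most
$(n/F)^2\le\eta n^2$ ordered pairs. So we can cut $\prec$ greedily into at
most $S$ intervals, called {\it slabs}, each containing the labels of at
most $2\eta n^2$ ordered pairs. Number the slabs in order, and let
$\sigma_j$ be the number of the slab containing $z_j$.

Condition on $w,u_0,\dots,u_j$. By $(*)$ applied to $u_{j+1}$ and
$u_{j+2}$, the probability that $\sigma_{j+2}=\sigma_j$ is at most
$2\eta D^2=1/(4N)$. Thus, with probability at least $3/4$,
\begin{equation}\label{eq:slabs}
\sigma_j<\sigma_{j+2}\qquad(1\le j\le N-2).
\end{equation}

For $1\le p\le M$, the {\it signature} of an outcome at $p$ is
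\[
(u_{4p-1},\,u_{4p},\,\sigma_{4p-1},\,\sigma_{4p+1}).
\]
It determines the edge $h_p=z_{4p}$. It also determines the {\it zone} of
$h_p$, defined as the union of the slabs from $\sigma_{4p-1}$ to
$\sigma_{4p+1}$. The portions of the tour along $u_{4p-1}$ and $u_{4p}$
lie in this zone.

Fix $p<q$. The {\it free} members of an outcome are the $N-2$ terms of
$w,u_0,\dots,u_N$ other than $u_{4p-1},u_{4p},u_{4q-1},u_{4q}$. Call a
pair of signatures at $p,q$ {\it blocked} if some set $X$ of at most $2m$
edges meets a free member of every possible outcome with these signatures.

There are at most $n^4S^4$ blocked pairs. Fix a set $X$ for each. It meets
at most $2mn/F$ members of the list. By $(*)$, five specified terms take
specified values with probability at most $(D/n)^5$. So the signatures at
$p,q$ are blocked with probability at most
\[
n^4S^4\cdot N\cdot\frac{2mn}{F}\cdot\frac{D^5}{n^5}=\frac1{2M^2}.
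\]
Consequently some outcome satisfies~\eqref{eq:slabs} and has no blocked
pair. Let $W$ be its tour. By~\eqref{eq:slabs}, the edges
$h_1\prec\dots\prec h_M$ are inner and their zones are disjoint. Choose
the blocks so that each contains $2m+1$ of these edges.

\begin{claim}
$W$ and these blocks form a braid.
\end{claim}
\begin{IEEEproof}
Let $|X|\le2m$. In the $i$th block choose an edge $h_{p_i}$ whose zone
avoids $X$. For any two chosen edges, some outcome has the same signatures
there and has no free member meeting $X$. Its tour passes through both
edges. It avoids $X$, because its remaining four portions lie in the two
zones.

Use the tour for $h_{p_1},h_{p_L}$ to go from a source to $h_{p_1}$, and
from $h_{p_L}$ to the terminal of the same session. Use the tours for
consecutive chosen edges to join $h_{p_1},\dots,h_{p_L}$. The result is a
weaving path that avoids $X$.
\end{IEEEproof}

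\subsection{Coding on a braid}
Let $H$ be the digraph whose vertices are the edges of the network, with
an arc from $e$ to $e'$ if $e'$ directly follows $e$ on a weaving path. No
arc of $H$ skips a block.

Group the blocks into $T=16m^6$ consecutive pairs, called {\it stages}. An
{\it entry} of a stage is the first edge in that stage of some weaving
path, and an {\it exit} is the last such edge. Every $H$-path from a
source to a terminal enters each stage by an entry and leaves it by an
exit.

Within a stage, every entry reaches every exit in $H$. To see this, follow
the weaving path of the entry until it meets $W$ in the first block. Then
follow $W$ until it meets the weaving path of the exit in the second
block, and continue along that path.

\begin{claim}\label{claim:wires}
For some set $I$ of $m$ sessions there are $m$ disjoint $H$-paths from
$\{s_i:i\in I\}$ to $\{t_i:i\in I\}$, in some pairing.
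\end{claim}
\begin{IEEEproof}
Call $I$ {\it left-linked} if there are $|I|$ disjoint $H$-paths from its
sources to arbitrary terminals. Define {\it right-linked} dually. Each
notion gives the independent sets of a matroid~\cite{perfect}.

Take a maximal $I$ with both properties, and suppose that $|I|<m$. Then
every session lies in the closure of $I$ in one of the two matroids. By
Menger's theorem, the weaving paths of the sessions in each closure can be
met by $|I|$ edges. So $2|I|$ edges meet all weaving paths, a
contradiction. Hence some $m$-element set $I$ has both properties.

Let $|X|<m$. Some $H$-path from a source of $I$ to a terminal avoids $X$,
and so does some $H$-path from a source to a terminal of $I$. In a stage
disjoint from $X$ we can pass from the first to the second. So $X$ does
not separate the sources of $I$ from its terminals, and Menger's theorem
gives the claim.
\end{IEEEproof}

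Call these paths {\it wires}, and number them $1,\dots,m$. For stage $t$,
let $G_t$ be the following digraph on the wires. It has an arc $(a,b)$,
$a\ne b$, if the stage contains a path from an edge of wire $a$ to an edge
of wire $b$ with no intermediate edge on a wire. Since every entry reaches
every exit, $G_t$ is strongly connected.

Such a path lets us add the bit on wire $a$ to the bit on wire $b$. Denote
this operation by $\tau_{ab}$. In each stage we will perform at most one
operation, so the operations do not interfere.

\begin{claim}\label{claim:group}
Every element of $\Lambda=GL_m(\mathbb F_2)$ is a product
$\gamma_T\cdots\gamma_1$, where each $\gamma_t$ is the identity or
$\tau_{ab}$ for an arc $(a,b)$ of $G_t$.
\end{claim}
\begin{IEEEproof}
We use the commutator device of~\cite{bc} and the standard fact that
Cayley graphs of small diameter expand~\cite{bs}.

Call the operations of $G_t$ its generators. For distinct $a,b,c$ we have
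$(\tau_{ab}\tau_{bc})^2=\tau_{ac}$. By repeatedly halving a shortest path
in $G_t$, we can write any $\tau_{ac}$ as a word of at most $4m^2$
generators. Gaussian elimination writes any element of $\Lambda$ with at
most $m^2$ operations $\tau_{ac}$. So every element is a word of at most
$\Delta=4m^4$ generators of $G_t$.

Let $Y\subseteq\Lambda$ with $|Y|\le|\Lambda|/2$. Averaging over $\gamma$
gives a $\gamma\in\Lambda$ with $|\gamma Y\setminus Y|\ge|Y|/2$. This
quantity is subadditive over the factors of $\gamma$. So some generator
$\tau$ of $G_t$ satisfies
\[
|Y\cup\tau Y|\ge\Bigl(1+\frac1{2\Delta}\Bigr)|Y| .
\]
The set of attainable products therefore at least doubles every $2\Delta$
stages, until it exceeds half of $\Lambda$. Since $|\Lambda|<2^{m^2}$,
this happens within $2\Delta m^2=T/2$ stages. The same holds for the last
$T/2$ stages. Finally, the product of two subsets that each exceed half of
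a finite group is the whole group.
\end{IEEEproof}

Send $x_i$, $i\in I$, along the wire that starts with $s_i$. By
Claim~\ref{claim:group} we can choose the operations so that their product
is the permutation moving each $x_i$ to the wire that ends with $t_i$.
This XOR code serves the $m$ sessions of $I$ at rate $1$, which proves
Theorem~\ref{thm:ep}.

\section{Conclusion}\label{sec:conclusion}
We showed that, in a directed acyclic unit-capacity network, any fixed
positive rate for sufficiently many sessions implies rate $2/3$ for many
of them by XOR coding, and that $2/3$ is best possible. When there is no
small multicut, scalar XOR coding gives many sessions rate $1$. We have
not determined whether the many-session capacity can lie strictly between
$2/3$ and $1$.

\end{document}
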